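# Grokking on Latin Squares Without a Cheap Carrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking is often explained by a generalising circuit that weight decay prefers because its norm is small. Gu et al. (2026) formalised this for Latin squares of order $q$. They call a family *all-good* if every minimum-norm interpolator generalises, and they conjecture that every such family has a *carrier*: a network of cost $o(q^{3/2})$ with unit margin on almost all cells. We disprove the conjecture, through two results. (1) For every Latin family, uniform convergence over a norm ball holds exactly up to cost $o(q^{3/2})$, with no logarithmic correction. (2) Exact minimisers can generalise beyond this threshold. We construct an all-good family on which every network with unit margin on 98% of the cells costs $\Omega(q^{3/2}\log^{1/8}q)$. On the same family, some interpolator within a constant factor of the minimum norm has accuracy $O(1/q)$.

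## 1 Introduction

A network *groks* when it generalises long after it has fitted its training data (Power et al., 2022). The standard experiment reveals part of an operation table and asks for the rest. Under weight decay, the late-training predictor is commonly modelled as a minimum-norm interpolator, or *endpoint*. Gu et al. (2026) ask which Latin squares make every endpoint generalise.

Their sufficient condition has two ingredients. A *carrier* solves the whole table, and so bounds the cost of every endpoint. The *notch* is a uniform-convergence statement: below a given cost, no network can agree with the observations and be confidently wrong on many other cells. They prove the notch up to cost about $q^{5/4}$, which covers abelian groups. Their Conjecture 5.1 proposes the converse, that every all-good family has a carrier of cost $o(q^{3/2})$ outside a negligible set of cells. We address the question behind it: *does the endpoint set generalise only when a small norm forces it to?*

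The exponent $3/2$ turns out to be exactly right for the notch. Below it, the notch holds for every Latin family. At cost $\Theta(q^{3/2})$, the score of a single label can memorise which cells were observed, and that label can then win on all the other cells.

Endpoints, however, can escape this obstruction. Concentrating the output weights on one label is an unusually cheap way to overfit. When the weights are spread over many labels, overfitting costs more by a power of $\log q$. For twisted addition tables we prove that every exact minimiser spreads its weights: from any interpolator that does not, we build a strictly cheaper one. We then tune the twist so that its cost lies between the two thresholds.

**Contributions.**

- A counterexample to the carrier necessity conjecture, in its original architecture, width and mask law.
- The exact notch threshold for every Latin family, and with it a carrier criterion at $o(q^{3/2})$ that needs no upper bound on the score gaps.
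- A separation between exact minimisers, which all generalise, and constant-factor approximate minimisers, some of which are at chance level.

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states both theorems and derives them from four lemmas. Section 5 describes their scope and Section 6 concludes. Appendix A proves the lemmas and lists the external results used.

## 2 Related Work

*Efficiency* accounts of grokking compare the norms of memorising and generalising circuits (Varma et al., 2023). Rigorous results cover quadratic networks on algebraic tasks (Morwani et al., 2024; Mohamadi et al., 2024) and linear interpolation (Kur et al., 2026).

The closest work is Gu et al. (2026). We take from them the model, the character carriers, and the idea of a mask-independent atlas of error sets. Their criterion requires $\Gamma J=o(q^{5/4}/\sqrt{\log q})$ for a carrier of cost $J$ with gaps in $[1,\Gamma]$. Their appendix also reports two accompanying notes, which we do not use. One uses four-cell trades to show that this criterion is not necessary, and the other gives sufficiency at $J=o(q^{3/2}/\log q)$. The conjecture refuted here is the revised one that they state in light of both notes. Our twists are also built from four-cell trades.

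*Limits of uniform convergence* were shown by Nagarajan and Kolter (2019) and Zhou et al. (2020). Glasgow et al. (2023) separate near-maximal from merely large margins for a linear problem and a two-layer XOR problem, using high-dimensional input noise. Our separation occurs on a noiseless table with trained embeddings.

*Techniques.* Passing from Gaussian or Rademacher averages through fat-shattering to uniform covers follows Srebro et al. (2010) and Foster and Rakhlin (2019). Polynomial approximation of the ReLU in a kernel space appears in Goel et al. (2017). Our use of Grothendieck's inequality is familiar from max-norm matrix completion (Srebro and Shraibman, 2005).

## 3 Networks, Endpoints, and Carriers

### 3.1 Tasks and the endpoint set

Let $X=[q]^2$, $N=q^2$ and $\ell=\log q$. A Latin square is a map $C:X\to[q]$ taking each label once in every row and column. We call rows and columns *vertices*. For fixed $\alpha\in(0,1)$, the mask $\Omega$ is a uniform subset of $X$ of size $\lfloor\alpha N\rfloor$. Throughout, $q$ is large and $K$ denotes an absolute constant that may change between occurrences.

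A *network* of width $w$ is a pair $A\in\mathbb R^{q\times w}$, $Z\in\mathbb R^{w\times2q}$, with scores
$$F(x)=A\,\mathrm{ReLU}(Z\xi_x),\qquad \xi_{(u,v)}=e_u+e_{q+v}.$$
The row $A_a$ is the *head vector* of label $a$. The *cost*, *energy* and *margin* are
$$J=\|A\|_F\|Z\|_*,\qquad \mathcal E=J^2/q^3,\qquad m_F(x)=F_{C(x)}(x)-\max_{a\ne C(x)}F_a(x).$$

An *interpolator* has width at most $N$ and margin at least $1$ on $\Omega$. An *endpoint* is an interpolator of least cost, and this cost is denoted $J_*$. By Lemma 3.2 of Gu et al., endpoints have exactly the score tables that minimise the summed squared norms of the embeddings, hidden layer and head.

Accuracy is the fraction of $X\setminus\Omega$ with positive margin. A family $(C_q)$ is *all-good* if, for every fixed $\alpha$, the least accuracy of an endpoint tends to $1$ in probability.

### 3.2 The conjecture and the notch

Let $\mathcal R(C,\varepsilon)$ be the infimum of the costs of networks of width at most $N$ with margin at least $1$ outside $\varepsilon N$ cells.

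**Conjecture (Gu et al., Conjecture 5.1).** *If a deterministic Latin family is all-good, then $\mathcal R(C_q,\varepsilon_q)=o(q^{3/2})$ for some $\varepsilon_q\to0$.*

We say that *the notch holds at budget $B_q$* if the following event has probability $1-o(1)$ for every fixed $\beta>0$: no network of any width and cost at most $B_q$ has margin at least $0$ on $\Omega$ and margin at most $-1$ on $\beta N$ or more cells. This is the conclusion of their Lemma 4.3.

### 3.3 Normal form and sums

By homogeneity and the singular value decomposition, a nonzero network has a *normal form*
$$Z=W\Phi,\qquad \Phi\in\mathbb R^{2q\times2q},\qquad \|W\|_F=1,\qquad \|\Phi\|_F^2=q,\qquad \|A\|_F^2=N\mathcal E .$$
We write $w_i$ for the rows of $W$, and $\phi_s$ for the column of $\Phi$ at vertex $s$.

Two networks can be added by scaling each so that $\|A\|_F^2=\|Z\|_*=J^{2/3}$ and stacking them. The widths add, and
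$$\mathcal E(F+F')^{1/3}\le\mathcal E(F)^{1/3}+\mathcal E(F')^{1/3}.\tag{1}$$

## 4 Two Thresholds for Generalisation

**Informal Results.** The notch certifies generalisation exactly when the energy tends to zero. On twisted addition tables, endpoints continue to generalise while the energy is $o(\ell^{1/3})$.

### 4.1 The main results

**Theorem 4.1 (Exact notch threshold).** *Fix $\alpha$ and a Latin family $(C_q)$.*

1. *The notch holds at a deterministic budget $B_q$ if and only if $B_q=o(q^{3/2})$.*
2. *If $\mathcal R(C_q,0)=o(q^{3/2})$, the family is all-good. Moreover, for every fixed $M\ge1$, the least accuracy among interpolators of cost at most $MJ_*$ tends to $1$ in probability.*

**Theorem 4.2 (Carriers are not necessary).** *Let $1\le\lambda_q=o(\ell^{1/6})$. There is a deterministic Latin family $(C_q)$, indexed by the large powers of two, such that:*

1. *the family is all-good;*
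2. *both $\mathcal R(C_q,1/50)$ and $\mathcal R(C_q,0)$ are $\Theta(\lambda_qq^{3/2})$;*
3. *for every fixed $\alpha$, with probability $1-o(1)$ some interpolator has cost $O(J_*)$ and accuracy $O_\alpha(1/q)$.*

*In particular, the conjecture is false.*

The choice $\lambda_q=\ell^{1/8}$ gives the statement in the abstract. For a counterexample indexed by all orders, use cyclic addition at the remaining $q$.

#### 4.1.1 The notch: an atlas and a single heavy label

Fix deterministic sequences $E_q=o(\ell^{1/2})$ and $\delta_q\to0$. Call a network *diffuse* if $\mathcal E\le E_q$ and, in normal form,
$$\sum_{a:\ \|A_a\|>q/\ell^5}\|A_a\|^2\le\delta_qN .$$
Diffuse networks may have unbounded energy, but they still generalise.

**Lemma 4.3 (Atlas).** *Fix $\alpha,\beta\in(0,1)$, $\mu\in\{0,1\}$ and a Latin family. With probability $1-o(1)$, every diffuse network with margin at least $\mu$ on $\Omega$ has fewer than $\beta N$ cells of margin at most $\mu-\frac12$.*

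**Lemma 4.4 (One label memorises any set).** *If $S$ lies in an $n\times n$ sub-grid, then $\mathbf 1_S$ is the output of a one-output network of cost at most $8n^{3/2}$. For fixed $\varepsilon>0$, a network with the same cost bound and width $O_\varepsilon(q\ell)$ approximates $\mathbf 1_S$ uniformly within $\varepsilon$.*

*Proof of Theorem 4.1.* Networks whose energy is bounded by a deterministic $o(1)$ are diffuse. Lemma 4.3 with $\mu=0$ therefore gives the notch when $B_q=o(q^{3/2})$. Since $J_*\le\mathcal R(C_q,0)$, the case $\mu=1$ gives part 2.

Conversely, suppose $B_q\ge8(\varepsilon q)^{3/2}$ along a subsequence, with $\varepsilon\in(0,1)$ fixed. Choose a label $a_0$ and put
$$S_0=\{x\notin\Omega: C(x)\ne a_0\}.$$
This set has density at least $1-\alpha-1/q$. By averaging, it has at least that density in some sub-grid of side $\lfloor\varepsilon q\rfloor$. Let $S$ be its intersection with that sub-grid. Give $a_0$ the score $\mathbf 1_S$ and all other labels the score $0$. By Lemma 4.4 the cost is at most $B_q$. The margin is $0$ on $\Omega$ and $-1$ on $S$, so the notch fails for every mask with $\beta=(1-\alpha)\varepsilon^2/2$. ∎

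#### 4.1.2 Twisted addition: endpoints beyond the notch

Let $G$ be an elementary abelian $2$-group of order $q/2$. Index rows, columns and labels by $G\times\mathbb F_2$. A *twist* $\zeta:G^2\to\mathbb F_2$ defines the Latin square
$$C_\zeta\bigl((\bar u,i),(\bar v,j)\bigr)=\bigl(\bar u+\bar v,\ i+j+\zeta(\bar u,\bar v)\bigr).$$
The two labels with the same $G$-coordinate are *twins* and form a *block*. The next lemma is the only place where exact minimality is used.

**Lemma 4.5 (Endpoints spread their weight).** *Fix $\alpha$. With probability $1-o(1)$, for every twist, every endpoint of $C_\zeta$ with energy $\mathcal E\le\ell$ satisfies, in normal form,*
$$\frac1N\sum_{a:\ \|A_a\|>q^{0.8}}\|A_a\|^2\le K\mathcal E\,\ell^{-1/3}+q^{-0.004}.$$

It remains to find twists of prescribed cost. Write $G=P\times P'$ with $|P|=p$ and $|P'|=k$, so that $q=2pk$. A twist is *lifted* if $\zeta(\bar u,\bar v)=\zeta_0(u_P,v_P)$ depends only on the $P$-coordinates. Its cost is governed by the best-conditioned ReLU Gram matrix:
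$$\kappa(R)=\sup\ \lambda_{\min}\Bigl(\bigl\langle\mathrm{ReLU}(Wz_i),\mathrm{ReLU}(Wz_j)\bigr\rangle\Bigr)_{i,j\le R}.$$
The supremum is over $\|W\|_F\le1$ and $\|z_i\|\le1$, in all dimensions. Lemma A.1 shows that, for $R\ge2$,
$$\frac1{K\log^5R}\le\kappa(R)\le\frac K{\log^2R},\qquad \tfrac12\kappa(R)\le\kappa(2R)\le\kappa(R).\tag{2}$$
We do not need the exact order of $\kappa$, because it controls both sides of the following estimate.

**Lemma 4.6 (Cost of a lifted twist).** *Let $4\le k\le\sqrt q$.*

1. *Every lifted twist has a network of width at most $N/2$ and energy at most $K/(k\kappa(p))$, with margin at least $1$ on all of $X$ and scores in $[-8,2]$.*
2. *For all but an $o(1)$ fraction of lifted twists, every network with margin at least $1$ outside $N/50$ cells has energy at least $1/(Kk\kappa(p))$.*

*Proof of Theorem 4.2.* Let $k$ be the least power of two with $k\,\kappa(q/(2k))\ge\lambda_q^{-2}$, and put $p=q/(2k)$. The lower bound in (2) gives $k=O(\ell^5)$. The upper bound then gives $k\ge\ell^2/(K\lambda_q^2)\to\infty$. Minimality of $k$ and the doubling inequality give $k\kappa(p)<4\lambda_q^{-2}$. Choose a twist as in Lemma 4.6(2), and let $C_q$ be its table. Lemma 4.6 proves part 2.

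On every mask, every endpoint has energy $O(\lambda_q^2)=o(\ell^{1/3})$. By Lemma 4.5, with probability $1-o(1)$ all endpoints are diffuse, with $\delta_q=O(\lambda_q^2\ell^{-1/3})$. Lemma 4.3 now shows that, for every fixed $\beta$, with probability $1-o(1)$ they all have margin above $\frac12$ outside $\beta N$ cells. This proves part 1.

Doubling the scores of an endpoint also shows that $J_*\ge\frac12\mathcal R(C_q,1/50)$ with probability $1-o(1)$. Let $F^\star$ be the network of Lemma 4.6(1). Take $S_0$ as in the previous proof, and let $f$ approximate $\mathbf 1_{S_0}$ within $1/30$ by Lemma 4.4. The network
$$2F^\star+30f\,e_{a_0}$$
has width at most $N$, and by (1) its cost is $O(\lambda_qq^{3/2})=O(J_*)$. On $\Omega$, the second term changes one score by at most $1$, so the network interpolates. On $S_0$, label $a_0$ scores at least $13$ and every other label scores at most $4$. Hence at most $q$ held-out cells are correct, which proves part 3. ∎

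## 5 Beyond the Counterexample: Scope and Open Questions

**The conjecture can fail only by logarithms.** Every Latin square has $\mathcal R(C,0)=O(q^{3/2}\ell^4)$. To see this, score label $a$ at $(u,v)$ by the number of binary digits on which $v$ agrees with the column containing $a$ in row $u$. This table has unit margin and is a sum of $O(\ell)$ tables of the form in Lemma A.2(b), so (1) gives energy $O(\ell^8)$. Thus the infimal $c$ for which all-goodness implies a robust carrier of cost $O(q^{3/2}\ell^c)$ lies in $[1/6,4]$. We do not determine it.

**No full characterisation follows.** Theorem 4.1 and Lemma 4.3 hold for all Latin squares, but Lemma 4.5 uses the abelian quotient of a twisted table. We do not know whether endpoints of arbitrary Latin squares spread their weight in the same way. The twists are obtained by counting and are not explicit. The existence of a mixed phase, in which good and bad endpoints coexist, is not addressed here.

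## 6 Conclusion

The scale $q^{3/2}$ is the exact limit of the carrier-and-notch method, but the all-good phase extends past it. On the families constructed here every endpoint generalises, although knowing an interpolator's norm up to a constant factor does not guarantee accuracy above chance level. A classification of all-good Latin squares must therefore take account of how a minimiser distributes its norm, as well as how large that norm is.

## A Proofs

The external results (E1)–(E4) are stated in Section A.7.

### A.1 The Gram constant

For points $z_1,\dots,z_m$ and a direction $\theta$, all in a Euclidean unit ball, write $h_\theta=(\mathrm{ReLU}\langle\theta,z_j\rangle)_{j\le m}$. The Gram matrices in the definition of $\kappa$ are exactly the convex combinations of the matrices $h_\theta h_\theta^\top$.

**Lemma A.1.** *The bounds (2) hold, and the lower bound is attained with width $O(R\log R)$. Moreover, for any such $z_1,\dots,z_m$ and any $R\ge2$, there is a subspace $\mathcal V\subseteq\mathbb R^m$ of dimension at most $8R$ with*
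$$\operatorname{dist}(h_\theta,\mathcal V)^2\le8m\,\kappa(R)\qquad\text{for all }\|\theta\|\le1.\tag{3}$$

*Proof.* **Monotonicity and doubling.** Deleting points cannot decrease $\lambda_{\min}$. The points $(z_i,0)$ and $(0,z_i)$, with weights $(W\oplus W)/\sqrt2$, give $\kappa(2R)\ge\kappa(R)/2$.

**Upper bound.** Let $M_{ij}=\|w_i\|\,\mathrm{ReLU}\langle\theta_i,z_j\rangle$, where $\theta_i=w_i/\|w_i\|$. The Gram matrix is $M^\top M$, so $R\sqrt{\lambda_{\min}}\le\|M\|_*$.

The Chebyshev coefficients of the ReLU on $[-1,1]$ are $O(j^{-2})$. Truncation at degree $d$ therefore gives uniform error $O(1/d)$, and the monomial coefficients have total absolute value $O(3^d)$. Each monomial contributes a matrix $(\|w_i\|\langle\theta_i^{\otimes r},z_j^{\otimes r}\rangle)_{ij}$. This is a product of matrices with Frobenius norms at most $1$ and $\sqrt R$, so its nuclear norm is at most $\sqrt R$. The error matrix has rank at most $R$ and Frobenius norm $O(\sqrt R/d)$. Hence
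$$\sqrt{\kappa(R)}=O\bigl(3^d/\sqrt R+1/d\bigr).$$
Take $d=\lceil\frac14\log R\rceil$.

**Lower bound.** It suffices to treat $R=2^d$. For $u\in\{0,1\}^d$ put $z_u=(1,u)/\sqrt{d+1}$. Piecewise-linear interpolation gives coefficients $|c_j|\le4$ with
$$(-1)^n=\sum_{j=-1}^{d-1}c_j\,\mathrm{ReLU}(n-j)\qquad(n=0,\dots,d).$$
Use one neuron $\sqrt{d+1}\,(-j,\mathbf 1_S)$ for each $S\subseteq[d]$ and each $j$. Then $\|W\|_F^2\le R(d+1)^4$. By its Walsh expansion, every $f\in\mathbb R^R$ is represented with a head of squared norm at most $16(d+1)\|f\|^2/R$. After normalising $W$, this says that $\lambda_{\min}\ge1/(16(d+1)^5)$.

**The subspace.** Let $\Sigma$ be a convex combination of the $h_\theta h_\theta^\top$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Put $\tau=\sum_{i>4R}\sigma_i$. If $\tau>0$, cap the eigenvalues at $\sigma_{4R}$ to obtain $\Sigma'\preceq\Sigma$, with $\operatorname{tr}\Sigma'=4R\|\Sigma'\|_{\rm op}+\tau$. By (E2), some $R\times R$ principal submatrix of $\Sigma'$, and hence of $\Sigma$, has least eigenvalue at least $\tau/(4m)$. So in all cases $\tau\le4m\kappa(R)$.

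Now $\tau$ is the minimum of $\operatorname{tr}((I-\Pi)\Sigma)$ over $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le4R$. The minimax theorem gives a single such $\Pi$ with $h_\theta^\top(I-\Pi)h_\theta\le4m\kappa(R)$ for every $\theta$. Let $\mathcal V$ be spanned by the eigenvectors of $\Pi$ with eigenvalue above $\frac12$. Then $\dim\mathcal V\le8R$, and $I-\Pi$ dominates half the projection onto $\mathcal V^\perp$. This proves (3). ∎

### A.2 Three constructions

**Lemma A.2 (Row memoriser).** *Let $\pi$ map the rows of the table to $[R]$, let $M\in\mathbb R^{q\times R}$, and let $V$ be a set of columns. The table $F_a(u,v)=M_{a,\pi(u)}\mathbf 1\{v\in V\}$ has*

- *(a) a network of width at most $2R^2$ and energy $O\bigl(\|M\|_F^2/(N\kappa(R))\bigr)$;*
- *(b) a network of width $O(R\log R)$ and energy $O(\|M\|_F^2\log^5R/N)$.*

*Proof.* Take $W$ and $z_1,\dots,z_R$ whose Gram matrix has least eigenvalue $\kappa'$. Least-norm interpolation gives $A$ with $\langle A_a,\mathrm{ReLU}(Wz_j)\rangle=M_{aj}$ and $\|A\|_F^2\le\|M\|_F^2/\kappa'$.

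Let the column of $Z$ at row $u$ be $Wz_{\pi(u)}$. At column $v$, let it be $0$ if $v\in V$, and $-(\|w_i\|)_i$ otherwise. The latter choice switches off every neuron. Since $\|Z\|_*\le2\sqrt q$, the energy is at most $4\|M\|_F^2/(N\kappa')$.

For (a), take $\kappa'\ge\kappa(R)/2$ and reduce the width by Carathéodory's theorem in the space of symmetric matrices. For (b), use the explicit configuration of Lemma A.1. ∎

The other two constructions use a four-neuron identity. For signs $\sigma,\sigma'$ and $\omega,\omega'\ge0$,
$$2\min(\omega,\omega')\,\sigma\sigma'=|\omega\sigma+\omega'\sigma'|-|\omega\sigma-\omega'\sigma'|.\tag{4}$$

**Lemma A.3 (Weighted block carrier).** *Let $\mathcal Y$ be a set of $t$ blocks. Let $\omega_s\ge0$ be vertex weights with $\sum_s\omega_s^2\le6q$. There is a network $H^{\mathcal Y,\omega}$ of width $O(\ell)$ and energy $O(t\ell/N)$ with the following scores at $(u,v)$:*

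- *a label whose block is outside $\mathcal Y$ scores $0$;*
- *a label whose block is in $\mathcal Y$ scores $\min(\omega_u,\omega_v)$ if that block is $\bar u+\bar v$, and at most $-\min(\omega_u,\omega_v)$ otherwise.*

*Proof.* By Hoeffding's inequality and a union bound, there are $n=O(\ell)$ characters $\chi_i:G\to\{\pm1\}$ whose average is at most $\frac12$ at every nonzero element. For a label in block $\bar a\in\mathcal Y$, use the score
$$\min(\omega_u,\omega_v)\Bigl(\frac4n\sum_{i\le n}\chi_i(\bar u)\chi_i(\bar v)\chi_i(\bar a)-3\Bigr).$$
By (4), the sum needs $4n$ rows of $Z$, each of norm at most $\sqrt{6q}$, and head entries $\pm2/n$. Thus $\|Z\|_*\le4n\sqrt{6q}$ and $\|A\|_F^2=32t/n$. The term $-3$ is built in the same way from the trivial character, and is added by (1). ∎

Write $H$ for the case in which $\mathcal Y$ contains every block and $\omega\equiv1$. Its energy is $O(\ell/q)$ and its scores lie in $[-7,1]$.

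*Proof of Lemma 4.4.* Each entry of $\mathbf 1_S$ is the inner product of a vector of norm at most $\sqrt n$ with a standard basis vector. By (E4), $\mathbf 1_S(u,v)=2\sqrt n\,\mathbb E[\sigma_u\sigma'_v]$ for some distribution on pairs of sign vectors. Extend these vectors by zero outside the sub-grid.

By (4), a pair of probability $\nu$ is implemented by four rows $\sqrt\nu(\pm\sigma,\pm\sigma')$ of $Z$, with head entries $\pm\sqrt{n\nu}$. Then $\|A\|_F^2=4n$, $\|Z\|_F^2=8n$ and $\operatorname{rank}Z\le2n$, so the cost is at most $8n^{3/2}$. For the approximation, replace the distribution by $O(q\ell/\varepsilon^2)$ independent samples and apply Hoeffding's inequality at each cell. ∎

### A.3 Fixing the inputs and bounding shattered sets

The first lemma replaces the trained embedding by one of a controlled number of fixed input maps. The rounding error is absorbed exactly into the hidden weights.

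**Lemma A.4.** *For $n\ge1$ and $L\ge1$ there is a family of at most $\exp(Kn^2/L^2)$ pairs $(X',\psi)$ with the following properties. The set $X'\subseteq[n]^2$ omits at most $2n^2/L^2$ cells, and $\psi$ maps $X'$ into a Euclidean unit ball. For every $Z$ with $2n$ columns and $\|Z\|_*\le\sqrt n$, some pair and some $\widetilde W$ with $\|\widetilde W\|_F\le1$ satisfy*
$$Z\xi_x=3L\,\widetilde W\psi_x\qquad(x\in X').$$

*Proof.* Write $Z=W\Phi$, where $\|W\|_F\le1$ and $\Phi$ lies in the Frobenius ball of radius $\sqrt n$ in $\mathbb R^{2n\times2n}$. A Gaussian matrix of this size has expected operator norm $O(\sqrt n)$. By (E3), the ball therefore has an operator-norm $L$-net of size at most $\exp(Kn^2/L^2)$.

For a net point $\Phi'$, set
$$X'=\{x:\|\Phi'\xi_x\|\le L\},\qquad \psi_x=\frac{(\Phi'\xi_x,\ L\xi_x)}{\sqrt3\,L}.$$
The bound $\sum_x\|\Phi'\xi_x\|^2\le2n^2$ controls the number of omitted cells. If $\|\Phi-\Phi'\|_{\rm op}\le L$, take $\widetilde W=\bigl(W,\ W(\Phi-\Phi')/L\bigr)/\sqrt3$. ∎

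A function class *$\gamma$-shatters* a set $S$ if there are levels $(l_z)_{z\in S}$ such that, for every sign vector $\varepsilon$, some $f$ in the class has $\varepsilon_z(f(z)-l_z)\ge\gamma$ throughout $S$. Subtracting a fixed function, or clipping values to an interval, creates no new shattered sets.

**Lemma A.5.** *Fix inputs $\psi_x$ in a unit ball and a label set $Y$. Consider the functions*
$$f(x,a)=\langle A_a,\mathrm{ReLU}(W\psi_x)\rangle,\qquad a\in Y,\quad \|W\|_F\le1,\quad \|A\|_F\le B,$$
*of any width. Suppose they $\gamma$-shatter a set $S$ of pairs $(x,a)$. Let $S_a$ be its section at label $a$, and let $m=\max_a|S_a|$. Then, for every $R\ge2$,*
$$|S|\le16R|Y|+O_\gamma\bigl(B^2\kappa(R)+B^{8/5}m^{1/5}\bigr).\tag{5}$$
*If $S$ is shattered by the subclass with $\max_a\|A_a\|\le b$, then also $m=O_\gamma(b^2)$.*

*Proof.* Apply Lemma A.1 to the inputs in each section $S_a$. Let $Q_a$ be the projection onto the orthogonal complement of the resulting subspace. Put $Q=\bigoplus_aQ_a$, let $\mathbf g=(\mathbf g_a)$ be standard Gaussian on $\mathbb R^S$, and define the independent processes
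$$\Xi_a(\theta)=\langle\mathbf g_a,Q_ah_\theta\rangle,\qquad\|\theta\|\le1 .$$
We may assume $|S|\ge16R|Y|$, so that $\operatorname{tr}Q\ge|S|/2$.

**Step 1: shattering gives a lower bound.** Choose the signs of $Q\mathbf g$ in the definition of shattering. The levels contribute zero in expectation, so
$$\mathbb E\sup_f\langle Q\mathbf g,f\rangle\ge\gamma\,\mathbb E\|Q\mathbf g\|_1=\gamma\sqrt{2/\pi}\sum_z\sqrt{Q_{zz}}\ge\gamma|S|/3 .$$
Expand $f$ over its neurons and use $\sum_i\|w_i\|\|A_{\cdot i}\|\le B$. This gives $\langle Q\mathbf g,f\rangle\le B\sup_\theta(\sum_a\Xi_a(\theta)^2)^{1/2}$. Hence
$$\gamma^2|S|^2\le9B^2\,\mathbb E\sup_\theta\sum_a\Xi_a(\theta)^2.\tag{6}$$

**Step 2: scalar processes.** The increments of $\Xi_a$ are dominated in $L^2$ by those of the linear process $\theta\mapsto\sum_{x\in S_a}\mathbf g_{x,a}\langle\theta,\psi_x\rangle$, and $\Xi_a(0)=0$. The Sudakov–Fernique inequality gives $\mathbb E\sup_\theta|\Xi_a|\le2|S_a|^{1/2}$. This supremum is $|S_a|^{1/2}$-Lipschitz in $\mathbf g$, so Gaussian concentration bounds its fourth moment by $K|S_a|^2$. For $D=\max_a\sup_\theta|\Xi_a|$ we obtain
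$$\mathbb ED^4\le Km|S| .$$
The same argument gives $\mathbb E\sup_\theta(\sum_a\varepsilon_a\Xi_a)^2\le K|S|$ for any signs $\varepsilon_a$.

**Step 3: the sum of squares.** By (3), $\sum_a\mathbb E\,\Xi_a(\theta)^2\le8\kappa(R)|S|$ for each $\theta$. Symmetrise over the labels with independent random signs. Then apply the contraction principle to the square function, which is $2D$-Lipschitz on $[-D,D]$:
$$\begin{aligned}
\mathbb E\sup_\theta\sum_a\Xi_a^2&\le8\kappa(R)|S|+4\,\mathbb E\Bigl[D\sup_\theta\sum_a\varepsilon_a\Xi_a\Bigr]\\
&\le8\kappa(R)|S|+Km^{1/4}|S|^{3/4}.
\end{aligned}$$
Substituting in (6) proves (5). Finally, Steps 1 and 2 for a single label, with $Q=I$, give $\gamma|S_a|/3\le2b|S_a|^{1/2}$. ∎

### A.4 The atlas

*Proof of Lemma 4.3.* Fix a large constant $L$. Take a diffuse network in normal form and choose $(X',\psi)$ from Lemma A.4. On $X'$ the network has the form in Lemma A.5, with its head multiplied by $3L$.

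Call a label *large* if $\|A_a\|>q/\ell^5$, and *ordinary* otherwise. We may assume $1/\ell\le\delta_q\le1$ and $E_q\ge1$. There are at most $\ell^{10}$ large labels. Record them in decreasing order of norm, which takes one of $\exp(o(N))$ possible lists.

**Step 1: ordinary labels.** Apply Lemma A.5 with $R=\lceil\sqrt q\rceil$, $B^2=9L^2NE_q$ and $b=3Lq/\ell^5$. At any fixed scale, a shattered set has size
$$O(q^{3/2})+O_L\bigl(NE_q\ell^{-2}+NE_q^{4/5}\ell^{-2}\bigr)=o(N\ell^{-3/2}).$$
There are at most $q^3$ pairs $(x,a)$, and the scores on $X'$ are at most $q^2$ in absolute value. After rescaling, (E1) gives a uniform $\frac1{10}$-cover of these scores with $\exp(o(N))$ elements. Fix the element $\widetilde F$ that approximates our network.

Let $X''$ be the cells of $X'$ whose true label is ordinary. Each label occupies $q$ cells, so $X''$ omits at most $2N/L^2+q\ell^{10}$ cells of $X$.

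**Step 2: large labels.** Let group $j\ge0$ contain the large labels of ranks $2^j,\dots,2^{j+1}-1$. For this group we may take $B^2=9L^2\delta_qN$ and $b^2=2^{-j}B^2$. Since $2^j\le\ell^{10}$, we have $\ell^{-2}\le2^{-j/5}$. Lemma A.5, with the same $R$, therefore bounds shattered sets by
$$O_L(\delta_qN2^{-j/5}).$$
Apply (E1) to the differences $F_a(x)-\widetilde F_{C(x)}(x)$, clipped to $[-2,2]$, for $x\in X''$ and $a$ in the group. The domain has at most $2^jN$ points. Uniform $\frac1{10}$-covers of all the groups together have logarithmic size
$$O_L\Bigl(\delta_qN\sum_{j\ge0}2^{-j/5}\bigl(1+j+\log(1/\delta_q)\bigr)^{3/2}\Bigr)=o(N).$$

**Step 3: the union bound.** The covers approximate each rival's score minus the true score on $X''$, with clipping for large rivals. Call a cell *suspect* if one of these approximations is at least $0.3-\mu$.

If $m_F(x)\ge\mu$, every approximation is at most $0.2-\mu$. So no observed cell is suspect. If $x\in X''$ and $m_F(x)\le\mu-\frac12$, then $x$ is suspect. For large $L$, a network violating the lemma thus has a suspect set of at least $\beta N/2$ cells that is disjoint from $\Omega$.

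All possible suspect sets are fixed before the mask is drawn, and there are at most $\exp(KN/L^2+o(N))$ of them. A fixed set of at least $\beta N/2$ cells misses $\Omega$ with probability at most $(1-\beta/2)^{\lfloor\alpha N\rfloor}$. Taking $L$ large in terms of $\alpha$ and $\beta$ completes the proof. ∎

### A.5 Endpoints spread their weight

The plan is to remove the head vectors of the heaviest blocks and rebuild those blocks with Lemma A.3. The replacement costs a factor $\ell$ in energy. It is affordable because the scores it must dominate are smaller than the remaining head norms by a factor $\sqrt\ell$.

*Proof of Lemma 4.5.* We use one property of the mask: every sub-grid with both sides at least $\ell^2$ has observed density at least $\alpha/2$. For sides $n_1,n_2$ there are at most $q^{n_1+n_2}$ sub-grids. Each fails with probability at most $\exp(-c_\alpha n_1n_2)$, by Hoeffding's inequality for sampling without replacement. So the property holds with probability $1-o(1)$.

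Fix such a mask and an endpoint $F$ in normal form, padded to width $N$. Put $\rho_s=\|\phi_s\|$, and let $b_c$ be the Frobenius norm of the two head vectors of block $c$. Then $\sum_s\rho_s^2=q$ and $\sum_cb_c^2=N\mathcal E$.

**Step 1: two cutoffs.** For nonnegative numbers $y_i$,
$$\sum_iy_i^2=\int_0^\infty2r^2\,\#\{i:y_i>r\}\,\frac{dr}r .$$
Hence there are $\rho\in[q^{0.01},q^{0.02}]$ and $b\in[q^{0.7},q^{0.8}]$ with
$$\rho^2\,\#\{s:\rho_s>\rho\}\le\frac{50q}\ell,\qquad b^2t\le\frac{5N\mathcal E}\ell,\quad\text{where }t=\#\{c:b_c>b\}.\tag{7}$$
Call these $t\le5q^{0.6}$ blocks *heavy*. Let $\mathcal Y$ be the set of heavy blocks, and write $N\mathcal E_h=\sum_{c\in\mathcal Y}b_c^2$. It suffices to bound $\mathcal E_h$.

Call a label *small* if $\|A_a\|\le q^{0.6}$. All but at most $q^{0.8}\ell$ labels are small.

**Step 2: clusters and deleted vertices.** Let $\omega_s$ be the least power of two that is at least $\max(1,\rho_s)$. Then $\sum_s\omega_s^2\le6q$.

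The ellipsoid $\{W\phi:\|\phi\|\le\omega\}$ has Gaussian width at most $\omega$. By (E3), it splits into at most $q^{0.04}$ sets of diameter at most $K\omega/\sqrt\ell$. Apply this separately to rows, to columns, and to each value of $\omega_s$. The vertices with $\rho_s\le\rho$ are then partitioned into at most $q^{0.05}$ clusters, and within each cluster
$$\|W(\phi_s-\phi_{s'})\|\le K\omega_s/\sqrt\ell.\tag{8}$$
Call a cluster *big* if it has at least $q^{0.85}$ members. Delete a vertex $s$ if any of the following holds:

- $\rho_s>\rho$;
- its cluster is not big;
- for some big cluster on the opposite side, no cell between $s$ and that cluster is both observed and has a small label.

The second rule deletes at most $q^{0.9}$ vertices. The third deletes at most $\ell^2$ vertices per big cluster. Otherwise those vertices and the cluster would form a sub-grid of observed density at most $q^{0.8}\ell/q^{0.85}<\alpha/2$, since each vertex sees each label once. By (7), the deleted set $\Delta$ therefore satisfies
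$$\rho^2|\Delta|=O(q/\ell),\qquad|\Delta|\le q^{0.98}.\tag{9}$$
A cell is *retained* if neither of its vertices is deleted.

**Step 3: score bounds on retained cells.** Let $(u,v)$ be retained, and let $a$ be a label outside the heavy blocks. The cluster of $v$ contains a column $v'$ such that $(u,v')$ is observed and has a small label $y'$. Since $F$ interpolates,
$$F_a(u,v')\le F_{y'}(u,v')\le2\rho q^{0.6}\le2q^{0.62}.$$
By (8), $F_a(u,v)\le2q^{0.62}+Kb\omega_v/\sqrt\ell$. The same argument applies with rows and columns exchanged. So, for a suitable $\Lambda=\Theta(b/\sqrt\ell)$ with $\Lambda\ge q^{0.69}$,
$$F_a(u,v)\le\tfrac12\Lambda\min(\omega_u,\omega_v).\tag{10}$$
On an observed retained cell, comparison with any small label also gives
$$F_{C_\zeta(x)}(x)\ge-2q^{0.62}.\tag{11}$$

**Step 4: stripping the network.** Form $F^1$ from $F$ by three operations:

1. Set the head vectors of the heavy blocks to zero.
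2. At each deleted vertex, replace the column of $Z$ by $-\rho(\|w_i\|)_i$.
3. Remove the set $I$ of $w_0=\lceil q\ell^2\rceil$ neurons with the smallest original values of $\|w_i\|^2+\|A_{\cdot i}\|^2/(N\mathcal E)$.

The second operation makes $F^1$ vanish on every cell that is not retained. It raises the nuclear norm by at most $\rho\sqrt{|\Delta|}$. By (9),
$$\mathcal E(F^1)\le\bigl(1+O(\ell^{-1/2})\bigr)(\mathcal E-\mathcal E_h).\tag{12}$$

The third operation makes room for the repairs. It has $\|W_I\|_F^2\le2w_0/N$ and $\|A_I\|_F^2\le2w_0\mathcal E$. On retained cells it changes the score of label $a$ by at most $\eta_a=2\rho\|W_I\|_F\|A_{a,I}\|$, and
$$\sum_a\eta_a^2\le16\rho^2w_0^2\mathcal E/N\le q^{0.05}.$$
In particular, $\eta_a\le q^{0.03}$.

**Step 5: rebuilding the heavy blocks.** Reset $\omega_s=0$ on $\Delta$, and put $F^2=\Lambda H^{\mathcal Y,\omega}$. By Lemma A.3 and (7),
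$$\mathcal E(F^2)=O(b^2t/N)=O(\mathcal E/\ell).\tag{13}$$
Consider the truth–rival gaps of $F^1+F^2$ at an observed cell $x=(u,v)$ with label $y$.

- If $x$ is not retained, all gaps are $0$.
- If $x$ is retained and $y$ lies in a heavy block, then $y$ and its twin both score $\Lambda\min(\omega_u,\omega_v)$. By (10) and Lemma A.3, all gaps are nonnegative.
- Otherwise, (11) shows that $y$ scores at least $-\Lambda$, while labels in heavy blocks score at most $-\Lambda$. The gap against any other rival $a$ is at least $1-\eta_y-\eta_a$.

Define $r$ on all of $X$ as follows. Put $r(x)=1$ if $x$ is not retained or its block is heavy. Otherwise put $r(x)=\eta_y+\eta_{y^*}$, where $y$ is the label of $x$ and $y^*$ is its twin. On $\Omega$, the gap against the twin is at least $1-r(x)$, and every other gap is at least $-2q^{0.03}$. Also,
$$0\le r\le2q^{0.03},\qquad\sum_xr(x)^2\le q|\Delta|+2qt+4q^{1.05}=O(q^{1.98}).$$

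**Step 6: restoring unit margins.** Let $x(a,u)$ be the cell of row $u$ with label $a$. Define $F^3_a(u,v)=r(x(a,u))$ if $v$ has the same $\mathbb F_2$-coordinate as the column of $x(a,u)$, and $F^3_a(u,v)=0$ otherwise. This is a sum of two tables from Lemma A.2(b) with $R=q$. It has width $O(q\ell)$ and energy $O(\ell^5q^{-0.02})$.

Within a row, twins occur in columns with opposite $\mathbb F_2$-coordinates. So at a cell $x$, the network $F^3$ gives $r(x)$ to the true label, $0$ to its twin, and at most $2q^{0.03}$ to any other label.

Finally, $F^4=3q^{0.03}H$ has energy $O(\ell q^{-0.94})$. It leaves the twin gap unchanged and raises every other gap by at least $6q^{0.03}$.

**Step 7: comparison.** The sum $F^1+F^2+F^3+F^4$ has margin at least $1$ on $\Omega$. Its width is $N-w_0+O(q\ell)\le N$, so it is an interpolator. Minimality of $F$, together with (1), (12) and (13), gives
$$\mathcal E^{1/3}\le(\mathcal E-\mathcal E_h)^{1/3}+K(\mathcal E/\ell)^{1/3}+q^{-0.005}.$$
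By concavity, $\mathcal E^{1/3}-(\mathcal E-\mathcal E_h)^{1/3}\ge\mathcal E_h/(3\mathcal E^{2/3})$. Since $\mathcal E\le\ell$, we obtain $\mathcal E_h\le K\mathcal E\ell^{-1/3}+q^{-0.004}$. ∎

### A.6 The cost of a lifted twist

*Proof of Lemma 4.6(1).* At the cell $((\bar u,i),(\bar v,j))$, give the label $(\bar a,e)$ the score
$$\tfrac12(-1)^{e+i+j+\zeta_0(u_P,\,a_P+u_P)}.$$
For each value of $j$, this depends on the cell only through $(u_P,i)$. Two applications of Lemma A.2(a), with $R=2p$ and $\|M\|_F^2=N/(4k)$, give a network of energy $O(1/(k\kappa(p)))$ and width at most $16p^2\le N/4$.

Now add $H$, whose width and energy are of smaller order. The true label scores $\frac32$, its twin scores $\frac12$, and all other scores lie in $[-8,-\frac12]$. ∎

*Proof of Lemma 4.6(2).* Let $\eta$ be a small negative power of two, to be fixed below. Suppose a network in normal form has margin at least $1$ outside $N/50$ cells, and has energy $\mathcal E\le\eta^2/(k\kappa(p))$. We show that few functions $\zeta_0$ allow this.

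**Step 1: restriction to one copy of the twist.** Choose $u',v'\in P'$ and $i,j\in\mathbb F_2$ uniformly. Restrict to the $p\times p$ sub-grid with rows $(u,u',i)$ and columns $(v,v',j)$, where $u,v\in P$. For $c\in P$, put
$$d_c=A_{(c,\,u'+v',\,i+j)}-A_{(c,\,u'+v',\,i+j+1)}.$$
Three quantities have bounded expectation:

- the fraction of exceptional cells in the sub-grid, at most $1/50$;
- the squared Frobenius norm of the restricted embedding, equal to $p$;
- the sum $\sum_c\|d_c\|^2$, at most $2N\mathcal E/k=8k\mathcal Ep^2$.

By Markov's inequality, some choice makes all three at most four times these bounds. Halve the restricted matrix $Z$ and double each $d_c$. We obtain a function
$$f(u,v)=\langle d_{u+v},\mathrm{ReLU}(Z\xi_{(u,v)})\rangle,\qquad\|Z\|_*\le\sqrt p,\qquad\sum_c\|d_c\|^2\le\frac{128\eta^2p^2}{\kappa(p)},$$
such that $(-1)^{\zeta_0}f\ge1$ outside $0.08p^2$ cells.

**Step 2: covering these functions.** Apply Lemma A.4 with $n=p$. Take an absolute constant $L\ge10$ large enough that there are at most $\exp(p^2/20)$ pairs $(X',\psi)$. Each $X'$ omits at most $0.02p^2$ cells.

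Fix a pair, and identify the cell $(u,v)$ with $((u,v),u+v)$. Lemma A.5 applies with $|Y|=p$, $m\le p$, $R=\eta p$ and $B^2=O(\eta^2p^2/\kappa(p))$. By (2), $\kappa(\eta p)\le\kappa(p)/\eta$. At any fixed scale, a shattered set therefore has size
$$O(\eta p^2)+O(p^{9/5}\log^4p)=O(\eta p^2).$$
By (E1), the functions $f$, clipped to $[-1,1]$, have a uniform $\frac12$-cover on $X'$ of logarithmic size $O(\eta\log^{3/2}(1/\eta)\,p^2)$. Fix $\eta$ so that this is at most $p^2/20$.

**Step 3: counting.** We now have a fixed list of at most $\exp(p^2/10)$ sign tables, one of which agrees with $(-1)^{\zeta_0}$ outside $p^2/10$ cells. A Hamming ball of that radius has at most $\exp(0.33p^2)$ elements. So at most $\exp(0.43p^2)=o(2^{p^2})$ functions $\zeta_0$ admit such a network. ∎

### A.7 External results used

Besides Hoeffding's inequality, we use symmetrisation, contraction, Gaussian concentration and the Sudakov–Fernique inequality in their standard forms (Ledoux and Talagrand, 1991). The remaining inputs are as follows.

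**(E1) Uniform covers** (Rudelson and Vershynin, 2006, Theorem 4.4; see Foster and Rakhlin, 2019, Lemma 2, with $\delta=1/2$). There are absolute constants $c,K>0$ with the following property. Let $\mathcal F$ be a class of $[-1,1]$-valued functions on at most $n$ points, and let $0<\varepsilon<1$. Suppose every set that $\mathcal F$ shatters at scale $c\varepsilon$ has at most $v$ points, where $1\le v\le n$. Then $\mathcal F$ has a uniform $\varepsilon$-cover of logarithmic size at most $Kv\log^{3/2}(e^2n/(v\varepsilon))$.

**(E2) Restricted invertibility** (Spielman and Srivastava, 2012, Theorem 2, with $\epsilon=1/2$). Let $\Sigma$ be a nonzero positive semidefinite $m\times m$ matrix with $\operatorname{tr}\Sigma\ge4R\|\Sigma\|_{\rm op}$. Then some $R\times R$ principal submatrix has least eigenvalue at least $\operatorname{tr}\Sigma/(4m)$.

**(E3) Sudakov's inequality and its dual** (Ledoux and Talagrand, 1991, Section 3.3). Let $\mathbf g$ be a standard Gaussian vector. A set $T$ of Gaussian width $w=\mathbb E\sup_{z\in T}\langle\mathbf g,z\rangle$ has a Euclidean $\varepsilon$-net of logarithmic size at most $Kw^2/\varepsilon^2$. For any norm $\|\cdot\|$, the Euclidean ball of radius $r$ contains an $\varepsilon$-net in that norm of logarithmic size at most $K(r\,\mathbb E\|\mathbf g\|/\varepsilon)^2$.

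**(E4) Grothendieck's inequality** (see Pisier, 2012). For finitely many real vectors $x_u,y_v$ of norm at most $1$, the matrix $(\frac12\langle x_u,y_v\rangle)_{u,v}$ is a convex combination of rank-one sign matrices.
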